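# How Many Rounds Does Distributed Regression with Shared Nyström Centers Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Nyström regression reaches the minimax rate after one exchange when the clients are few. With many clients it is common to iterate. We prove lower bounds for every number $T$ of rounds, valid for arbitrary protocols on i.i.d. data.

Suppose that $m$ clients hold $n$ examples each, share $M$ unlabeled centers, and upload at most $B$ bits each. Consider $d$-dimensional Gaussian linear regression with an unknown covariance of condition number at most 3, where $N=mn\ge d\ge20$ and $B\ge d$. The minimax excess risk is at least of order
$$d/N+(c/\Phi)^T,\qquad \Phi=1+M/d+(m\beta/d^2)^2,\qquad \beta=B+n^{3/2}d^{1/2}.$$
If $m\beta\le d^2$, $M\ge d$, $N\ge Cd$ and each client can send one gradient per round, then preconditioning by the centers matches this bound up to a constant factor per round.

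We also treat kernel regression in an explicit window of non-attainable regularities and partition numbers, with near-minimal budgets of centers and bits. There we determine the worst-case number of rounds needed for the optimal rate up to an additive constant. It is of order $\log\log N$ when the number of centers is within polylogarithmic factors of the usual one. The lower bounds use high-dimensional inputs.

## 1. Introduction

Divide-and-conquer regression averages estimators trained on disjoint subsets of the data (Zhang et al., 2015). Li, Liu and Wang (2023) added globally shared Nyström centers, which give every client some information about the whole input distribution. Their algorithm, `DNyström`, communicates once, and their analysis includes targets outside the kernel space. It restricts the number of partitions. Such restrictions can be relaxed by exchanging gradients over several rounds (Lin et al., 2020; Yin et al., 2021).

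These are all upper bounds for particular algorithms, and they leave three questions open. 1) Are many rounds necessary, or could a better encoding finish in two or three? 2) How much is a shared center worth, measured in rounds? 3) Do non-attainable problems admit a bounded number of rounds?

The usual tools do not answer these questions. Information inequalities for distributed estimation count bits and are insensitive to rounds. Oracle lower bounds count rounds but prescribe the form of the messages.

### 1.1 Contributions

**1) On the statistical front: a lower bound for every number of rounds.** Theorem 2 bounds the risk of arbitrary $T$-round protocols for Gaussian linear regression with unknown covariance. Clients may reuse their data, and the server may broadcast without limit. If $m\beta\le d^2$ and $M\le d$, the centralized rate requires $\Omega(\log(N/d))$ rounds, although the problem is well conditioned and the clients are identically distributed.

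**2) On the algorithmic front: the value of shared centers.** When $M\ge d$ and $m\beta\le d^{3/2}M^{1/2}$, a round can reduce the worst-case excess risk by a factor of order $d/M$ and no more (Corollary 3).

**3) On the nonparametric front: unboundedly many rounds.** For the window of non-attainable problems in Theorem 5, we find the worst-case number of rounds up to an additive constant.

**4) Proof techniques.** We attach to each transcript a convex body of directions in which the covariance can be perturbed without making the transcript much less likely. A volume argument shows that the next round cannot be aimed accurately at the unresolved part of the solution.

### 1.2 Related Work

**1) Distributed kernel regression.** Rates for averaging are given by Zhang et al. (2015), Lin and Cevher (2020) and Li et al. (2023). Shang and Cheng (2017) prove limits on the number of machines for the averaged estimator.

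**2) Preconditioning.** Our upper bounds use established ideas: Nyström preconditioning (Rudi et al., 2017), the iterative Hessian sketch (Pilanci and Wainwright, 2016), and Newton steps along a decreasing regularization path (Marteau-Ferey et al., 2019).

**3) Lower bounds on bits.** Zhang et al. (2013) and Braverman et al. (2016) bound the communication needed for estimation, including regression with known designs. Vempala et al. (2020) study regression on worst-case data.

**4) Lower bounds on rounds.** The closest work is by Arjevani and Shamir (2015). For worst-case local objectives, they prove multi-round bounds for algorithms satisfying a span condition and a one-round bound for general algorithms. Braverman et al. (2020) treat matrix-vector queries. Dagan and Feldman (2020) separate non-interactive from interactive learning. Our induction is in the spirit of pointer chasing (Nisan and Wigderson, 1993), but here every client holds noisy information about every link of the chain.

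## 2. Distributed Learning with Shared Centers

### 2.1 Protocols

Each of $m$ clients holds $n$ independent examples from a distribution $\rho$, and $N=mn$. We write $\rho_X$ for the input marginal and $f_\rho$ for the regression function. The excess risk of $f$ is $\|f-f_\rho\|_\rho^2$, where the norm is that of $L^2(\rho_X)$.

**Definition 1 (Protocol).** The initial transcript $\Pi_0$ consists of $M$ further independent draws from $\rho_X$, called the centers. In round $t=1,\dots,T$, the clients simultaneously send bit strings, which are appended to $\Pi_{t-1}$ to form $\Pi_t$.

A client's string is any function of its data and $\Pi_{t-1}$, with length determined by $\Pi_{t-1}$. Each client sends at most $B$ bits over all rounds. The output $\hat f$ is any predictor determined by $\Pi_T$. Public and private randomness are allowed.

For a class of distributions, $\mathcal R_T$ is the infimum of those $\epsilon$ for which some protocol satisfies $\Pr(\|\hat f-f_\rho\|_\rho^2>\epsilon)\le1/4$ throughout the class.

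### 2.2 An Iterative Nyström Method

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$, and let $\mathcal C=\mathbb E[K_x\otimes K_x]$. Its empirical versions on the centers and on the training inputs are $\widehat{\mathcal C}_M$ and $\widehat{\mathcal C}_N$.

**Algorithm 1.** The input is a sequence $\lambda_1\ge\dots\ge\lambda_T$.

1. All parties compute the spectral projection $P$ of $\widehat{\mathcal C}_M$ for eigenvalues at least $\lambda_T$. Set $f_0=0$.
2. In round $t$, client $j$ sends the coordinates of $b_j=n^{-1}\sum_i(f_{t-1}(x_i)-y_i)PK_{x_i}$, summed over its examples, in an orthonormal basis of the range of $P$.
3. The server sets $f_t=f_{t-1}-(\widehat{\mathcal C}_M+\lambda_t)^{-1}\big(m^{-1}\sum_jb_j+\lambda_tf_{t-1}\big)$. It outputs $f_T$.

## 3. Main Results

### 3.1 Rounds and Risk in Linear Regression

Consider the class
$$x\sim\mathcal N(0,S),\quad I_d\preceq S\preceq3I_d,\quad y\mid x\sim\mathcal N(\langle\theta,x\rangle,\sigma^2),\quad|\theta|\le1,\quad\sigma^2\le3,$$
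where $S$, $\theta$ and $\sigma$ are unknown. Put $\beta=B+n^{3/2}d^{1/2}$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $T\ge1$, $N\ge d\ge20$ and $B\ge d$,*
$$\mathcal R_T\ \ge\ c\left[\frac dN+\left(\frac{c}{1+M/d+(m\beta/d^2)^2}\right)^{T}\right].$$
*If also $N\ge Cd$ and $B\ge CTd\log N$, then*
$$\mathcal R_T\ \le\ C\left[\frac dN+\min\left\{\frac12,\ \frac{C}{M/d+mB/(d^2\log N)}\right\}^{T}\right].$$

**Corollary 3.** *Let $d\ge20$ and $N\ge Cd$.*

*(a) If $M\ge d$, $m\beta\le d^{3/2}M^{1/2}$ and $B\ge CTd\log N$, then*
$$c\,[d/N+(cd/M)^T]\le\mathcal R_T\le C\,[d/N+(Cd/M)^T].$$

*(b) If $M\le d$, $m\beta\le d^2$ and $B\ge Cd\log^2N$, then, as $N/d\to\infty$, risk $O(d/N)$ takes $\Theta(\log(N/d))$ rounds.*

For example, let $m=d^{2/3}$, $n=d^{1/2}$ and $M\le d$. Gradient descent reaches the centralized rate in $O(\log d)$ rounds with $O(d\log^2d)$ bits per client. No protocol does so in $o(\log d)$ rounds, even with $d^{4/3}$ bits per client.

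The theorem also covers larger budgets. Suppose that $n\le d^{1/3}$, $B\ge Cd\log^2N$ and $\Psi:=M/d+mB/d^2\ge\log^2N$. Then $\beta\le2B$, and the number of rounds is $\Theta(1+\log(N/d)/\log\Psi)$.

### 3.2 Rounds in the Non-attainable Case

Let $L$ be the integral operator of $K$ on $L^2(\rho_X)$. Let $\mathcal N(\lambda)$ and $\mathcal N_\infty(\lambda)$ be the mean and the essential supremum of $\langle K_x,(\mathcal C+\lambda)^{-1}K_x\rangle$. We use the conditions of Li et al. (2023), with constants normalized to one.

**Assumption 4.** *We have $K(x,x)\le1$ and $|y|\le1$. For some $r>0$ and $0<\gamma\le\alpha\le1$, and for all $\lambda>0$,*
$$f_\rho=L^rg\ \text{ with }\|g\|_\rho\le1,\qquad\mathcal N(\lambda)\le\lambda^{-\gamma},\qquad\mathcal N_\infty(\lambda)\le\lambda^{-\alpha}.$$

In this setting write
$$d=N^{\frac{\gamma}{2r+\gamma}},\qquad Q=N^{\frac{\alpha}{2r+\gamma}},\qquad m_*=N/Q.$$
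The optimal rate is $d/N=N^{-2r/(2r+\gamma)}$. Theorem 11 of Li et al. (2023) gives this rate in one round for $m\lesssim m_*$ and $M\gtrsim Q$, up to logarithms. The next theorem concerns $m_*^3\ll m\ll d$.

**Theorem 5.** *Fix $r,\gamma,\alpha,\mu$ with*
$$0<\frac{3(2r+\gamma-\alpha)}{2r+\gamma}<\mu<\frac{\gamma}{2r+\gamma},\tag{1}$$
*and let $m\asymp N^\mu$. There is $\eta>0$ such that the following holds for large $N$. Suppose that*
$$Q\log^3N\le M\le QN^\eta,\qquad d\log^2N\le B\le dN^\eta,$$
*and define*
$$T_*=\frac{\log\big(\log N/\log(M/Q)\big)}{\log\big(1+\alpha/(2r)\big)}.$$

*(i) For every kernel and distribution satisfying Assumption 4, Algorithm 1 with rounded messages attains excess risk $O(d/N)$, with probability at least $3/4$, in $T_*+O(1)$ rounds.*

*(ii) Take the linear kernel on the unit ball of $\ell^2$ and all distributions satisfying Assumption 4. For every $A>0$ there is a constant $C_A$ such that $\mathcal R_T\ge(\log N)^A\,d/N$ whenever $1\le T\le T_*-C_A$.*

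Condition (1) forces $r<1/2$. With $\alpha=1$, every $r\in(0,1/2)$ satisfies it for suitable $\gamma$ and $\mu$. When $M/Q$ is polylogarithmic, the number of rounds is
$$(1+o(1))\,\frac{\log\log N}{\log(1+\alpha/(2r))}.$$

**Remark (Centers taken from the training set).** Theorem 5(ii) remains true if the centers are published with their labels. So does the lower bound of Theorem 2, with exponent $T+1$. These versions cover centers drawn uniformly from the training set, because a client can treat its own centers as public examples.

### 3.3 Compared with Related Work

**1) Scope.** To our knowledge, Theorem 2 is the first lower bound showing that i.i.d. least squares can need an unbounded number of rounds when messages are restricted only in length. It applies to Newton-type, debiased, sketched and nonlinear messages, and to improper predictors.

**2) Proof idea.** Subtracting $\delta vv^\top$ from the covariance moves the solution by about $\delta\langle v,\theta\rangle$. Call $v$ quiet if the messages sent so far, together with those of the coming round, barely react to this change. Most $v$ are quiet. We show inductively that enough quiet directions satisfy $|\langle v,\theta\rangle|>h_t$. The solution is then uncertain at scale $\delta h_t$ after the round, which supplies the next step of the induction.

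The difficulty is that the quiet set depends on the unknown covariance. We control it uniformly over a nuclear-norm ball through a likelihood moment of order $N/d$. The perturbation shrinks the covariance, so its likelihood ratio is bounded and such high moments are finite.

**3) Limitations.** When the bit budget dominates the centers, the two bounds of Theorem 2 differ by about a factor of two in the exponent. We do not know whether the term $n^{3/2}d^{1/2}$, or the resulting window (1), is sharp. The lower bounds do not hold for every kernel, since clients with low-dimensional inputs may be able to upload all their data.

## 4. Conclusion

An unknown input distribution can force distributed regression to use many rounds, even on identically distributed, well-conditioned data. Shared centers reduce this number, and in the ranges of Corollary 3 and Theorem 5 preconditioning uses them optimally. The round complexity for $m_*\ll m\lesssim m_*^3$ is not settled here.

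## Appendix A. Proofs

Constants $c,C$ may change between lines. They are absolute in A.1–A.3 and may depend on the fixed exponents in A.4. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and nuclear norms. For a set $E$ of coordinates, $\nu_E$ is the law $\mathcal N(0,I/|E|)$ on $\mathbb R^E$.

### A.1 Two Lemmas

**Lemma 6 (Random contractions).** *Let $E,E'$ be disjoint coordinate sets of size at least $k$. Let $v=w+a$, with $w\sim\nu_E$ and $a\sim\nu_{E'}$ independent. Let $P_0$ and $P_v$ be the laws of $n$ independent centered Gaussian rows with covariances $I$ and $(I+\delta vv^\top)^{-1}$. Suppose that $\kappa\ge1$ is an integer, $0<\delta\le1/2$, $\delta\kappa n\le k/100$ and $B\ge1$. Every partition into at most $2^B$ cells $R$ satisfies*
$$\log\mathbb E_v\sum_RP_v(R)^\kappa P_0(R)^{1-\kappa}\le50\,(\delta^2\kappa^2n^2+\delta\kappa B)/k.$$

**Proof.** Draw a cell $R$ with probability $P_0(R)$, and then $\kappa$ independent matrices from $P_0(\cdot\mid R)$. Stack them into a matrix $\mathbf X$ with $n'=\kappa n$ rows, and call its law $\pi$. The quantity inside the logarithm equals
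$$\mathbb E_\pi\mathbb E_v\big[(1+\delta|v|^2)^{n'/2}e^{-\delta|\mathbf Xv|^2/2}\big].$$
The covariance $\Theta$ of $v$ satisfies $\operatorname{tr}\Theta=2$, $\|\Theta\|\le1/k$ and $\operatorname{tr}\Theta^2\le2/k$. Put $\bar\delta=\delta/(1+2\delta)$ and $\xi=n'\bar\delta$. By concavity,
$$\log(1+\delta|v|^2)\le\log(1+2\delta)+\bar\delta(|v|^2-2).$$
Gaussian integration therefore bounds the inner expectation by
$$(1+2\delta)^{n'/2}e^{-\xi}\det(I-\xi\Theta)^{-1/2}\det\big(I+\delta\mathbf X\Theta(I-\xi\Theta)^{-1}\mathbf X^\top\big)^{-1/2}.$$
Since $\Theta(I-\xi\Theta)^{-1}\succeq\Theta$, this is at most $e^{\xi^2/k}\det(I+Y)^{-1/2}$, where $Y=\bar\delta(\mathbf X\Theta\mathbf X^\top-2I)$.

The eigenvalues $y_i$ of $Y$ are at least $-1/2$. Hence
$$-\log\det(I+Y)\le-\operatorname{tr}Y+g^2,\qquad g^2:=\sum_i\min(y_i^2,|y_i|).$$
By Cauchy–Schwarz it remains to bound $\mathbb E_\pi e^{-\operatorname{tr}Y}$ and $\mathbb E_\pi e^{g^2}$.

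Each of the $\kappa$ blocks of $\mathbf X$ has marginal law $P_0$. Hölder's inequality and the bound $\mathbb Ee^{-z(\chi_1^2-1)}\le e^{z^2}$ for $z\ge0$ give
$$\mathbb E_\pi e^{-\operatorname{tr}Y}\le e^{2\kappa^2\delta^2n/k}.$$

Next, $y_i=\bar\delta(\sigma_i^2-2)$, where the $\sigma_i$ are the singular values of $\mathbf X\Theta^{1/2}$, padded with zeros. The function $\sigma_i\mapsto\min(y_i^2,|y_i|)^{1/2}$ is $3\sqrt\delta$-Lipschitz. The vector of singular values is 1-Lipschitz in the Frobenius norm. Thus $g$ is $3\sqrt{\delta/k}$-Lipschitz in $\mathbf X$.

Let $\bar g$ be the mean of $g$ under $P_0^{\otimes\kappa}$. Under that law,
$$\bar g^2\le\mathbb E\|Y\|_F^2=\bar\delta^2n'(n'+1)\operatorname{tr}\Theta^2\le4\delta^2n'^2/k.$$
Gauss ian concentration gives $\mathbb Ee^{2s(g-\bar g)_+^2}\le2$ for $s=k/(72\delta)\ge\kappa$. Given $R$, the density of $\mathbf X$ relative to $P_0^{\otimes\kappa}$ is at most $P_0(R)^{-\kappa}$. Jensen's inequality now yields
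$$\mathbb E_\pi e^{g^2}\le e^{2\bar g^2}\sum_RP_0(R)\big(2P_0(R)^{-\kappa}\big)^{1/s}\le e^{2\bar g^2}\,2^{(1+\kappa B)/s}.$$
Collecting the bounds proves the lemma. ∎

The next lemma converts a large set into a large convex body, using the symmetric intersections of Macbeath (1952). Let $k\ge10$ and $\nu=\mathcal N(0,I_k/k)$. Let $\mathbb B$ be the ball of radius 2 in $\mathbb R^k$, and write $|W|=\operatorname{vol}(W)/\operatorname{vol}(\mathbb B)$. For $W\subseteq\mathbb B$, let $\mathcal K(W)$ be the closed symmetric convex hull of $0$ and the set
$$\{x:\ |W\cap(2x-W)|\ge32^{-k}/2\}.\tag{2}$$
This body increases with $W$. Its polar is denoted by $\mathcal K(W)^\circ$.

**Lemma 7.** *(a) If $u\notin h\,\mathcal K(W)^\circ$, then $\nu\{w\in W:|\langle w,u\rangle|>h\}\ge e^{-6k}$.*

*(b) Let $\mathcal K=\mathcal K(W)$ with $\nu(W)\ge1/2$, or let $\mathcal K=\mathbb B$. If $J\succeq I/3$, $H$ is a subspace of dimension at most 3, and $\varepsilon\le1$, then*
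$$\nu\{a:Ja\in\varepsilon\mathcal K^\circ+H\}\le(C\varepsilon)^{k/2}.$$

**Proof.** (a) Some $x$ in (2) has $|\langle x,u\rangle|>h$. The set $W\cap(2x-W)$ is symmetric about $x$, so at least half of its volume satisfies $|\langle w,u\rangle|>h$. Every $V\subseteq\mathbb B$ has $\nu(V)\ge e^{-2k}|V|/2$. Finally, $32^{-k}e^{-2k}/8\ge e^{-6k}$.

(b) The density of $\nu$ is at most $(k/2\pi)^{k/2}$, and $\operatorname{vol}(\mathbb B)\le2^k(2\pi e/k)^{k/2}$. So $\nu(W)\ge1/2$ implies $|W|\ge4^{-k}$.

The function $x\mapsto|W\cap(2x-W)|$ is at most 1 and vanishes outside $\mathbb B$. Its average over $\mathbb B$ is $2^{-k}|W|^2\ge32^{-k}$. The set (2) therefore has relative volume at least $32^{-k}/2$. In both cases, $\operatorname{vol}(\mathcal K)\ge c^kk^{-k/2}$.

Enlarge $H$ to dimension 3. By Brunn's theorem, the central section of $\mathcal K$ parallel to $H^\perp$ is the largest one. Since $\mathcal K\subseteq\mathbb B$, we get $\operatorname{vol}_{k-3}(\mathcal K\cap H^\perp)\ge c^kk^{-k/2}$. The polar of this section in $H^\perp$ is the projection of $\mathcal K^\circ$ onto $H^\perp$.

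The Blaschke–Santaló inequality says that the product of the volumes of a symmetric convex body and its polar is at most the squared volume of the unit ball (Schneider, 2014). The projection thus has volume at most $C^kk^{k/2-(k-3)}$. The projection of $Ja$ has density at most $(Ck)^{(k-3)/2}$. The probability is at most $C^kk^{3/2}\varepsilon^{k-3}$, which proves the claim. ∎

### A.2 The Multi-Round Lower Bound

Write an example as $(y,x)\in\mathbb R^{1+D}$, with $y$ in coordinate 0. Suppose that it has law $\mathcal N(0,\Sigma)$, with regression vector $\theta$ and noise variance $\sigma^2$. Then $u=(1,-\theta)$ satisfies
$$\Sigma u=\sigma^2e_0.\tag{3}$$

Let $E_1,\dots,E_{T+1}\subseteq\{1,\dots,D\}$ have sizes $10\le k=k_1\le\dots\le k_{T+1}$. Consecutive sets are disjoint, but other sets may coincide. We put a prior on $\Sigma=2I+\Delta$, where $\Delta$ is symmetric with independent centered Gaussian entries on and above the diagonal.

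**Proposition 8.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $1\le T\le n\le k$, $D\le N$, $B\ge1$ and $\delta_0,\dots,\delta_T\in(0,c_0]$. Assume that:*

1. *$\Pr(\|\Delta\|\le1/2)\ge0.9$.*
2. *The entries of $\Delta$ have variance at least $\delta_0^2/k_1$ on $\{0\}\times E_1$, and at least $\delta_t^2/k_{t+1}$ on $(E_t\cup E_{t+1})^2$ for $1\le t\le T$.*
3. *For $1\le t\le T$, we have $M\delta_t^2\le k_{t+1}$ and $\delta_tm(B+n^{3/2}k^{1/2})\le c_0k^2$.*

*Put $h_t=c_1^t\,\delta_0\cdots\delta_{t-1}$. Then, for every $T$-round protocol, with probability at least $3/4$ we have $\|\Delta\|\le1/2$ and*
$$\Pr{}_{x\sim\rho_X}\big(|\hat f(x)-\langle\theta,x\rangle|>h_{T+1}\big)>1/10.\tag{4}$$
*The same holds for labeled centers if also $M\delta_0^2\le k_1$.*

**Proof.** Condition on the protocol's randomness, so that it becomes deterministic. All events below are intersected with $\{\|\Delta\|\le1/2\}$. The law of the data outside this event is irrelevant. Put $\tau=1/100$ and $\kappa=\lceil N/k\rceil$. Since $N\ge D\ge2k$, we have $2\le\kappa\le2N/k$.

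**Step 1: Rectangles and quiet directions.** Let $R_j(\Pi_t)$ be the set of data sets on which client $j$ would send its recorded messages, given the recorded history. Given the centers, a transcript occurs exactly when every client's data lie in its set. We use three consequences.

- Given the parameters and $\Pi_t$, the clients' data remain independent.
- The set $R_j(\Pi_t)$ depends only on $\Pi_{t-1}$ and the data of client $j$.
- With the centers and the other clients' data fixed, the possible sets $R_j(\Pi_t)$ form a partition into at most $2^B$ cells.

Represent the data matrix of client $j$ as $X_j+X_j'$. Under $\mathbb P_{\Gamma,\Gamma'}$, all rows of these latent matrices are independent centered Gaussians, with covariance $\Gamma$ for $X_j$ and $\Gamma'$ for $X_j'$. The nominal pair is $(I,\Sigma-I)$.

At stage $t\le T$, let $v=w+a$ have law $\nu_t=\nu_{E_t}\otimes\nu_{E_{t+1}}$. With $P_0,P_v$ as in Lemma 6 for $\delta=\delta_t$, define
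$$\ell_{j,t,v}=\frac{P_v\big(R_j(\Pi_t)-X_j'\big)}{P_0\big(R_j(\Pi_t)-X_j'\big)},\qquad\mathcal L_{t,v}=\prod_{j=1}^m\ell_{j,t,v}.$$
These functions do not involve $\Sigma$.

For $i=1,2,3$, call $v$ *$i$-quiet at $\Sigma$* if $|w|,|a|\le2$ and
$$\mathbb E_{\Gamma,\Gamma'}[\mathcal L_{t,v}\mid\Pi_{t-1}]\le e^{C_1k}\quad\text{whenever}\quad\|\Gamma-I\|_1+\|\Gamma'-(\Sigma-I)\|_1\le i\tau.\tag{5}$$
The constant $C_1$ is chosen in Step 2. Let $W_t^i(\Sigma)$ be the set of $w$ such that $w+a$ is $i$-quiet with probability at least $3/4$ over $a$. This set depends only on $\Sigma$ and $\Pi_{t-1}$. The triangle inequality gives
$$W_t^3(\Sigma)\subseteq W_t^2(\Sigma')\subseteq W_t^1(\Sigma)\qquad\text{if }\|\Sigma-\Sigma'\|_1\le\tau.\tag{6}$$

**Step 2: Most directions are quiet.** Let $G_t$ be the event $\nu_{E_t}(W_t^3(\Sigma))\ge1/2$. We show that, for each fixed $\Sigma$, all of $G_1,\dots,G_T$ hold with probability at least $0.9$. Unmarked expectations in this step use the nominal pair.

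Whiten the latent rows and arrange them in a standard Gaussian matrix $\Xi$ of size $N\times2(D+1)$. Put $U=N+\|\Xi\|^2$. The bound
$$\Pr\big(\|\Xi\|>\sqrt N+\sqrt{2D+2}+z\big)\le e^{-z^2/2}$$
and $D\le N$ give $\mathbb Ee^{U/8}\le e^{CN}$. By Doob's inequality, with probability at least $0.95$,
$$\max_t\mathbb E[e^{U/8}\mid\Pi_{t-1}]\le20e^{CN}.\tag{7}$$

For any pair in (5), the whitened row covariance differs from $I$ by at most $6\tau$ in nuclear norm. The Gaussian density formula shows that the absolute log-likelihood ratio to the nominal law is at most $6\tau U\le U/16$. Let $\varphi$ be the density ratio of the two laws conditioned on $\Pi_{t-1}$. Applying Jensen's inequality to its normalizing constant gives
$$\mathbb E[\varphi^2\mid\Pi_{t-1}]\le\mathbb E[e^{U/8}\mid\Pi_{t-1}]^2.$$

Every density satisfies $\|\varphi\|_{\kappa/(\kappa-1)}\le(\mathbb E\varphi^2)^{1/\kappa}$. On (7), Hölder's inequality and conditional independence therefore give, uniformly over the pairs in (5),
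$$\log\mathbb E_{\Gamma,\Gamma'}[\mathcal L_{t,v}\mid\Pi_{t-1}]\le\frac{CN}\kappa+\frac1\kappa\sum_j\log\big(1+\mathbb E[\ell_{j,t,v}^\kappa\mid\Pi_{t-1}]\big).\tag{8}$$

Put $Z_{j,t}=\mathbb E_v\mathbb E[\ell_{j,t,v}^\kappa\mid\Pi_{t-1}]$ and $\delta=\max_{t\ge1}\delta_t$. Hypothesis 3 and $n\le k$ imply
$$\delta\kappa n\le2\delta mn^2/k\le2c_0k.$$
Condition on the centers, the other clients and $X_j'$, and apply Lemma 6. This gives $\mathbb EZ_{j,t}\le e^b$, where $b=50(\delta^2\kappa^2n^2+\delta\kappa B)/k$. By hypothesis 3,
$$\frac{mb}{\kappa}\le50\Big(\frac{2\delta^2m^2n^3}{k^2}+\frac{\delta mB}{k}\Big)\le Ck.$$
Also $m\log(1+T)\le mn\le\kappa k$. By Jensen's inequality,
$$\mathbb E\,\frac1\kappa\sum_j\log\Big(1+\sum_tZ_{j,t}\Big)\le Ck.$$

By Markov's inequality, with probability at least $0.9$, (7) holds and the $\nu_t$-average of the right side of (8) is at most $Ck$ for every $t$. That right side is nonnegative. For large $C_1$, a second use of Markov's inequality shows that (5) holds with $i=3$ for a fraction at least $15/16$ of the vectors $v$.

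The norm restrictions fail with probability at most $2e^{-k/2}\le1/16$. Thus a fraction at least $7/8$ of the vectors are 3-quiet, which implies $G_t$.

**Step 3: One round.** For $t\le T$, define
$$F_t=\big\{u_{E_t}\notin h_t\,\mathcal K(W_t^1(\Sigma))^\circ\big\}.$$
This event depends only on $(\Sigma,\Pi_{t-1})$. Let $F_{T+1}$ be the event (4), and let $G_{T+1}$ be $\{\|\Delta\|\le1/2\}$. We claim that, for $1\le t\le T$,
$$\Pr(F_t\cap G_{t+1}\cap F_{t+1}^c)\le2e^{-k}.\tag{9}$$

*Choosing a direction.* Let $V$ be the set of $v$ that are 1-quiet at $\Sigma$ and satisfy $|\langle v,u\rangle|>h_t$. On $F_t$, Lemma 7(a) supplies a set of $w\in W_t^1(\Sigma)$, of measure at least $e^{-6k_t}$, with $|\langle w,u\rangle|>h_t$. For each such $w$, with probability at least $1/4$ the vector $w+a$ is 1-quiet and $\langle a,u\rangle\langle w,u\rangle\ge0$. Hence $\nu_t(V)\ge e^{-7k_t}$.

Define a law $\mathbb P$ as follows. Draw $v\sim\nu_t$ independently of $\Sigma$, and draw the centers under $\Sigma$. Draw the latent matrices with covariances
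$$\Gamma=(I+\delta_tvv^\top)^{-1}=I-\delta'vv^\top,\qquad\Gamma'=\Sigma'-I,$$
where $\delta'=\delta_t/(1+\delta_t|v|^2)$ and $\Sigma'=\Sigma+\delta'vv^\top$. Since $\Gamma+\Gamma'=\Sigma$, the pair $(\Sigma,\Pi_t)$ has its original law and is independent of $v$.

For $v\in V$ and small $c_0$, we have $\|\Sigma'-\Sigma\|_1\le8\delta_t\le\tau/2$ and $\delta'\ge\delta_t/2$. So (5) applies to this pair. Given $(v,\Sigma,\Pi_{t-1})$, the event $\mathcal L_{t,v}>e^{(C_1+1)k}$ then has probability at most $e^{-k}$. Put
$$\mathcal E=F_t\cap G_{t+1}\cap F_{t+1}^c\cap\{v\in V\}\cap\{\mathcal L_{t,v}\le e^{(C_1+1)k}\}.$$
On $F_t$, the factor $\mathbf 1\{v\in V\}/\nu_t(V)$ has conditional mean one given $(\Sigma,\Pi_t)$. Inserting it yields
$$\Pr(F_t\cap G_{t+1}\cap F_{t+1}^c)\le e^{-k}+e^{7k_t}\,\mathbb P(\mathcal E).\tag{10}$$

*Changing the measure.* Define $\mathbb Q$ by drawing $\Sigma'$ from the prior, independently of $v\sim\nu_t$. Draw the centers under $\Sigma'$ and the latent matrices under $(I,\Sigma'-I)$. Set $\Sigma=\Sigma'-\delta'vv^\top$. Only $\|\Sigma'-2I\|\le0.6$ matters on $\mathcal E$.

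For the variables $(v,\Sigma,(X_j')_j,\Pi_t)$, we have $d\mathbb P/d\mathbb Q=\mathcal L_{t,v}\,\psi$ on $\mathcal E$. Here $\psi$ is the product of the density ratios for the prior and for the centers.

Let $|v|^2\le8$. By hypothesis 2, the prior ratio has second moment at most $\exp(k_{t+1}\|\delta'vv^\top\|_F^2/\delta_t^2)\le e^{64k_{t+1}}$. The ratio for one center has second moment $(1-z^2)^{-1/2}$, with $z\le8\delta_t$. All centers together contribute at most $e^{64M\delta_t^2}\le e^{64k_{t+1}}$. Cauchy–Schwarz gives
$$\mathbb P(\mathcal E)\le e^{Ck_{t+1}}\,\mathbb Q(\mathcal E)^{1/2}.\tag{11}$$

*The small-ball estimate.* Under $\mathbb Q$, the vector $a$ is independent of $(w,\Sigma',\Pi_t)$. Condition on these variables and write $E=E_{t+1}$. Equation (3) gives
$$u=\sigma^2\Sigma'^{-1}e_0+\zeta\,\Sigma'^{-1}w+\zeta\,\Sigma'^{-1}a,\qquad\zeta=\delta'\langle v,u\rangle.$$
Let $J=(\Sigma'^{-1})_{EE}\succeq I/3$. Let $H$ be the span of $(\Sigma'^{-1}e_0)_E$ and $(\Sigma'^{-1}w)_E$. Both are fixed by the conditioning. On $\mathcal E$,
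$$Ja\in\zeta^{-1}u_E+H,\qquad|\zeta|\ge\delta_th_t/2.\tag{12}$$

Suppose first that $t<T$. The set $W'=W_{t+1}^2(\Sigma')$ is also fixed. If $\mathcal E$ can occur, then $G_{t+1}$ and (6) give $\nu_E(W')\ge1/2$. Moreover, $F_{t+1}^c$ and (6) give $u_E\in h_{t+1}\mathcal K(W')^\circ$. Hence $Ja\in2c_1\mathcal K(W')^\circ+H$.

Now let $t=T$ and $h=h_{T+1}$. The laws of one input under $\Sigma$ and $\Sigma'$ differ by at most $1/10$ in total variation. On $\mathcal E$, therefore,
$$\Pr{}_{x\text{ under }\Sigma'}\big(|\hat f(x)-\langle\theta,x\rangle|\le h\big)\ge0.8.$$
Any two vectors $\theta_1,\theta_2$ with this property satisfy $|\langle\theta_1-\theta_2,x\rangle|\le2h$ with probability at least $0.6$. Since $x$ is Gaussian with covariance at least $I$, this forces $|\theta_1-\theta_2|\le3h$.

Thus $\theta$ lies within $3h$ of a vector $\bar\theta$ fixed by the conditioning. After adding $\bar\theta_E$ to $H$, (12) gives $Ja\in12c_1\mathbb B^\circ+H$.

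In both cases, Lemma 7(b) gives $\mathbb Q(\mathcal E)\le(Cc_1)^{k_{t+1}/2}$. A sufficiently small $c_1$ in (10) and (11) proves (9).

**Step 4: The initial step and the conclusion.** We show that $\Pr(G_1\cap F_1^c)\le e^{-k}$. Draw $a\sim\nu_{E_1}$ independently, and restrict to $|a|\le2$ at a cost of a factor 2. Put
$$\Sigma'=\Sigma+\delta_0(ae_0^\top+e_0a^\top).$$
This leaves the law of the unlabeled centers unchanged. Pass to the measure under which $\Sigma'$ has the prior law and $a$ is independent of $(\Sigma',\Pi_0)$. The density ratio has second moment at most $e^{Ck}$. Labeled centers add a factor $e^{CM\delta_0^2}\le e^{Ck}$.

Since $u_0=1$, equation (3) gives $\Sigma'u\in\delta_0a+\mathbb Re_0$. As in Step 3, the event $G_1\cap F_1^c$ forces
$$Ja\in c_1\mathcal K(W_1^2(\Sigma'))^\circ+\mathbb R\,(\Sigma'^{-1}e_0)_{E_1},$$
where $J=(\Sigma'^{-1})_{E_1E_1}$ and $W_1^2(\Sigma')$ has measure at least $1/2$. Lemma 7(b) and Cauchy–Schwarz prove the claim for small $c_1$.

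By hypothesis 1 and Step 2, all the events $G_t$ hold with probability at least $0.8$. Since $T\le k$ and $k\ge10$,
$$\Pr(F_{T+1})\ge0.8-2(T+1)e^{-k}\ge3/4.\qquad∎$$

### A.3 Proofs for Linear Regression

**Proof of Theorem 2.** *Lower bound.* The bound $cd/N$ is the classical centralized bound for $S=I$ and $\sigma=1$, obtained from Fano's inequality.

Let $k=\lfloor d/2\rfloor$ and $\Phi=1+M/d+(m\beta/d^2)^2$. If $n>k$, then $\Phi\ge1+(N/2d)^2\ge N/d$. If $T>n$, then $\Phi\ge m/d$ and $c^T\le1/n$. In either case $(c/\Phi)^T\le d/N$. We may therefore assume $T\le n\le k$.

Take $D=d$, and let the sets $E_t$ alternate between two disjoint blocks of size $k$. Give every entry of $\Delta$ variance $\varepsilon^2/k$, where $\varepsilon\le c_0$ is a small absolute constant. Then $\|\Delta\|\le1/2$ with probability at least $0.9$, and on this event the distribution belongs to the class.

Set $\delta_0=\varepsilon$ and $\delta_t=c\,\Phi^{-1/2}$ for $t\ge1$. Proposition 8 applies, and (4) gives excess risk at least $h_{T+1}^2/10\ge c(c/\Phi)^T$. Averaging over the prior yields a distribution on which this happens with probability at least $3/4$. For labeled centers, take $\delta_0=c\,\Phi^{-1/2}$.

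*Upper bound.* Let $S_N$ be the empirical covariance of all training inputs, and let $\theta_N$ be the least squares solution. In the first round, clients use half of their budget to upload inputs, with $O(\log N)$ bits per coordinate. Together with the centers, the server obtains
$$M'\ge c\min\{N,\ M+mB/(d\log N)\}$$
inputs. Let $\widehat S$ be their empirical covariance.

One gradient per client and round implements $\theta^{(t)}=\theta^{(t-1)}-A^{-1}S_N(\theta^{(t-1)}-\theta_N)$, starting from zero, for any matrix $A$ chosen by the server. Standard Gaussian covariance bounds give the following with probability at least $0.9$:

- $|\theta_N-\theta|^2\le Cd/N$, and the spectrum of $S_N$ lies in $[0.9,3.3]$.
- If $M'\ge Cd$, then $\|I-\widehat S^{-1/2}S_N\widehat S^{-1/2}\|^2\le Cd/\min(M',N)$.

The choice $A=2.1I$ contracts the squared error by a factor at most $1/2$. The choice $A=\widehat S$ contracts it by $Cd/\min(M',N)$, in an equivalent norm. Use whichever bound is smaller. Rounding to inverse polynomial precision adds $O(1/N)$. ∎

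**Proof of Corollary 3.** In (a) we have $\Phi\le3M/d$, and in (b) we have $\Phi\le3$. Both statements follow from Theorem 2. ∎

### A.4 Proof of Theorem 5

Put $s=2r/\alpha$, $q=s/(1+s)$ and $G=M/Q$. Then
$$q^{T_*}=\log G/\log N,\qquad Q^{-s}=d/N,\qquad T_*=O(\log\log N).$$

**Upper bound.** Let $\widetilde M=M/\log^2N$, and define
$$\lambda_t^{-\alpha}=\min\{Q,\ \widetilde M^{\,1-q^t}\},\qquad t\ge0.$$
Since $\log(\widetilde M/Q)\ge\frac13\log G$, some $T\le T_*+O(1)$ has $\lambda_T^{-\alpha}=Q$. The definition also gives
$$\lambda_t^{-\alpha}\lambda_{t-1}^{2r}\le\widetilde M\lambda_t^{2r}.\tag{13}$$

*Concentration.* Write $\|f\|_t^2=\|f\|_\rho^2+\lambda_t\|f\|_{\mathcal H}^2$. For small $\eta$ we have $M\le N$. We use Bernstein's inequality for covariance operators (Tropp, 2015, Chapter 7; Rudi et al., 2015). With probability $1-o(1)$, both $\widehat{\mathcal C}=\widehat{\mathcal C}_M$ and $\widehat{\mathcal C}=\widehat{\mathcal C}_N$ satisfy, for all $t\le T$,
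$$\big\|(\mathcal C+\lambda_t)^{-1/2}(\widehat{\mathcal C}-\mathcal C)(\mathcal C+\lambda_t)^{-1/2}\big\|\le\epsilon_t:=C\sqrt{\lambda_t^{-\alpha}\log N/M}=o(1).\tag{14}$$

It follows that $\|\mathcal C^{1/2}(I-P)\|^2\le C\lambda_T$ and $P\mathcal CP\succeq\lambda_TP/2$. The second inequality gives $\operatorname{rank}P\le3\mathcal N(\lambda_T)\le3d$. Each client therefore sends $O(Td\log N)\le B$ bits.

*Statistical error.* Let $g_t$ be the population ridge solution at $\lambda_t$. Since $r<1/2$, spectral calculus gives
$$\|g_t-f_\rho\|_\rho^2+\lambda_t\|g_t\|_{\mathcal H}^2\le\lambda_t^{2r}.$$
Hence $\|g_t-Pg_t\|_t\le C\lambda_t^r$ and $\|g_t-g_{t-1}\|_t\le C\lambda_{t-1}^r$.

Let $\hat g_t$ be the empirical ridge solution on the range of $P$. Testing its first-order condition against $\hat g_t-Pg_t$ and using (14) gives $\|\hat g_t-g_t\|_t^2\le CA_t$, where
$$A_t=\lambda_t^{2r}+\frac1N\sum_i(g_t-f_\rho)^2(x_i)+\Big\|(\mathcal C+\lambda_t)^{-1/2}\frac1N\sum_i(y_i-f_\rho(x_i))K_{x_i}\Big\|_{\mathcal H}^2.$$
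We have $\mathbb EA_t\le2\lambda_t^{2r}+\lambda_t^{-\gamma}/N\le3\lambda_t^{2r}$. By Markov's inequality, with probability at least $0.9$,
$$\sum_tA_t/\lambda_t^{2r}\le CT,\qquad A_T\le C\lambda_T^{2r}.$$

*Optimization error.* Algorithm 1 satisfies
$$f_t-\hat g_t=(\widehat{\mathcal C}_M+\lambda_t)^{-1}P(\widehat{\mathcal C}_M-\widehat{\mathcal C}_N)(f_{t-1}-\hat g_t).$$
Since $P$ commutes with $\widehat{\mathcal C}_M$, (14) gives $\|f_t-\hat g_t\|_t\le C\epsilon_t\|f_{t-1}-\hat g_t\|_t$. Put $z_t=\|f_t-g_t\|_t^2/\lambda_t^{2r}$. By (13),
$$z_t\le CA_t/\lambda_t^{2r}+C(1+z_{t-1})/\log N,\qquad z_0\le C.$$
Induction gives $z_t\le CT$ for all $t$, and then $z_T\le C$. Rounding with $O(\log N)$ bits per coordinate is absorbed in $A_t$. The excess risk is $O(\lambda_T^{2r})=O(d/N)$.

**Lower bound.** We place a Gaussian problem on an event of probability $p=d/Q$. Let $1\le T\le T_*-C_A$, and set
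$$k_t=\big\lceil dG\,N^{-\eta q^{t-1}}\big\rceil,\qquad1\le t\le T+1.$$
For any prescribed $A'$, a large enough $C_A$ ensures $d/k_{T+1}\ge G^{A'}$.

*The prior.* Take disjoint blocks $E_t$ of these sizes. For a small constant $\varepsilon$, put
$$\delta_0^2=\varepsilon^2p^{-1}(p/k_1)^s,\qquad\delta_t^2=\varepsilon^2(k_t/k_{t+1})^s\quad(t\ge1).$$
With $E_0=\{0\}$, give $\Delta$ variance $\delta_t^2/k_{t+1}$ on $E_t\times E_{t+1}$ for $0\le t\le T$. Give it variance $\varepsilon^2/k_t$ on $E_t\times E_t$ for $t\ge1$. All entries not determined by these and by symmetry are zero.

We check the hypotheses of Proposition 8 with local sample size $n'=\lceil2np\rceil$ and $M'=\lceil2Mp\rceil$ centers. Here $n'\asymp dm_*/m$, $M'\asymp dG$ and $k=k_1\ge dN^{-\eta}$. By (1), for small $\eta$,
$$T\le n'\le k,\qquad\sum_tk_t\le mn',\qquad mB=o(k^2),\qquad mn'^{3/2}\asymp d^{3/2}(m_*^3/m)^{1/2}=o(k^{3/2}).$$
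The identity $s(1-q)=q$ gives $M'\delta_t^2\le k_{t+1}$ for $t\ge1$. Finally, $\delta_0^2\le\varepsilon^2N^{\eta s}/m_*$, so $\delta_0\le\varepsilon$ and $M'\delta_0^2\le k_1$.

With probability $1-o(1)$, the diagonal blocks of $\Delta$ have norm at most $4\varepsilon$, and the block $E_t\times E_{t+1}$ has norm at most $4\delta_t$. In particular $\|\Delta\|\le1/2$. Backward induction in the block-tridiagonal system (3) gives $|u_{E_{t+1}}|\le4\delta_t|u_{E_t}|$. Hence
$$|\theta_{E_t}|^2\le(4\varepsilon)^{2t}p^{-1}(p/k_t)^s.\tag{15}$$

*A bounded problem.* Let $(\langle\theta,z\rangle+e,\ z)$ be a Gaussian example, and put $b=C\sqrt{\log N}$. Replace $z$ by zero if $|\langle\theta,z\rangle|>b/2$ or if some $|z_{E_t}|^2>12k_t$. Replace $e$ by zero if $|e|>b/2$. These replacements occur with probability at most $N^{-3}$. The resulting second-moment matrix $\widetilde S$ of $z$ satisfies $I\preceq\widetilde S\preceq3I$.

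Let $\Lambda$ be the diagonal matrix equal on $E_t$ to
$$\Lambda_t=(12\cdot2^t)^{-1/\gamma}(p/k_t)^{1/\alpha}.$$
With probability $p$, output $x=p^{-1/2}\Lambda^{1/2}z$ and $y=(\langle\theta,z\rangle+e)/b$. Otherwise output $x=0$ and $y=0$.

Then $|y|\le1$, the regression function is linear, and $\Lambda\preceq\mathcal C\preceq3\Lambda$. Moreover,
$$|x|^2\le\sum_t\frac{12k_t\Lambda_t}{p}\le1,$$
$$\mathcal N_\infty(\lambda)\le\sum_t\frac{12k_t}p\Big(\frac{\Lambda_t}\lambda\Big)^\alpha\le\lambda^{-\alpha},\qquad\mathcal N(\lambda)\le3\sum_tk_t\Big(\frac{\Lambda_t}\lambda\Big)^\gamma\le\lambda^{-\gamma}.$$
The last inequality uses $k_t^{1-\gamma/\alpha}p^{\gamma/\alpha}\le d/Q^{\gamma/\alpha}=1$.

For the source condition, consider $f_\vartheta(x)=\langle\Lambda^{-1/2}\vartheta,x\rangle$. We have $\|f_\vartheta\|_\rho\le\sqrt3\,|\vartheta|$ and $\|L^{-1/2}f_\vartheta\|_\rho=|\Lambda^{-1/2}\vartheta|$. Interpolation between these Hilbert norms gives $\|L^{-r}f_\vartheta\|_\rho\le\sqrt3\,|\Lambda^{-r}\vartheta|$. Taking $\vartheta=\sqrt p\,\theta/b$ and using (15),
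$$\|L^{-r}f_\rho\|_\rho^2\le3\sum_{t\ge1}(12\cdot2^t)^{2r/\gamma}(4\varepsilon)^{2t}\le1$$
for small $\varepsilon$. Thus Assumption 4 holds.

*The reduction.* Given $n'$ Gaussian examples per client and $M'$ Gaussian centers, simulate a protocol for the bounded problem. Toss the $p$-coins, rescale the Gaussian examples without truncating them, and replace any example outside the domain by zero.

Both $np$ and $Mp$ grow polynomially, so with probability $1-o(1)$ there are enough Gaussian examples. With probability $1-o(1)$, no truncation would have occurred either. The simulated and true experiments thus differ by $o(1)$ in total variation.

Apply Proposition 8 to the predictor $z\mapsto b\hat f(p^{-1/2}\Lambda^{1/2}z)$, extended by zero outside its domain. With probability at least $3/4-o(1)$, the excess risk is at least
$$\frac{p\,h_{T+1}^2}{20b^2}\ \ge\ \frac{c^{T+1}}{\log N}\Big(\frac p{k_{T+1}}\Big)^s\ =\ \frac{c^{T+1}}{\log N}\Big(\frac d{k_{T+1}}\Big)^s\frac dN.$$
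Since $T=O(\log\log N)$, the first factor is at least $(\log N)^{-C}$. Also $d/k_{T+1}\ge(\log N)^{3A'}$. Choosing $A'$ large proves (ii). ∎
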